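\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\la}{\lambda}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\ud}{\underline{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Syl}{\mathrm{Syl}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\diag}{diag}

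\begin{document}

\title{Robustness of Minimal Bases\\ under Perturbations of Arbitrary Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polynomial minimal basis remains a minimal basis under all small perturbations that do not increase its row degrees. In certain directions it does so under perturbations of any size, and we ask how many independent directions of this kind there can be. Consider the real or complex $m\times(m+n)$ polynomial matrices whose row degrees are bounded by $d_1\ge\dots\ge d_m$, where $d_1\ge1$. We prove that an affine space consisting of minimal bases with exactly these row degrees has codimension at least $\sum_{i=1}^m\bigl(i(d_i+1)+1\bigr)$, and that this value is attained. For complex matrices with positive row degrees we classify the extremal spaces: up to equivalence there is only one, except for pencils with $m\ge 2$, where there are two. For the stronger property of having full-Sylvester-rank, we find the largest dimension for pencils of every size and for single rows of every degree. For general degree $d$ and $n\le md$ we determine it up to an absolute constant factor, and show that at least a tenth of the coefficients must be constrained. These results extend to minimal bases the theorems of Gerstenhaber type on affine spaces of constant matrices of full rank.
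\end{abstract}

\section{Introduction}

Minimal bases of rational vector spaces have been a basic tool of linear systems theory and coding theory since the 1970s \cite{Forney,Kailath}. In the last decade they have also become building blocks in the theory of polynomial eigenvalue problems. They solve inverse eigenstructure problems \cite{zigzag}, and they generate large families of linearizations and $\ell$-ifications, together with their backward error analyses \cite{blockKron,ellif}.

These applications led Van Dooren and Dopico \cite{VD} to study when a minimal basis survives a perturbation. They proved that a minimal basis of degree at most $d$ survives all small perturbations of degree at most $d$ if and only if all its row degrees equal $d$. They also identified a generic class of minimal bases, the matrices with \emph{full-Sylvester-rank}, whose minimal indices survive as well. Arbitrary row degrees are treated in \cite{DV2}. These papers, like the literature on related nearness problems \cite{NP}, measure robustness by the radius of a ball. However, a minimal basis may be insensitive to some perturbations whatever their size. For instance,
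\[
\begin{bmatrix}\la&1+x_1\la&x_2+x_3\la\\0&\la&1+x_4\la\end{bmatrix}
\]
is a minimal basis for all values of $x_1,\dots,x_4$. How many such parameters can there be? In other words, \emph{how large can an affine space of minimal bases be, and what do the largest ones look like?} We allow the parameters to enter the coefficients in an arbitrary affine way. This differs from strong structural controllability \cite{MY}, where the parameters are individual entries.

For constant matrices the question is classical. It follows from Gerstenhaber's theorem on nilpotent matrices \cite{Ger} that an affine space of nonsingular complex $m\times m$ matrices has codimension at least $m(m+1)/2$, and that the unit upper triangular matrices form the only extremal space up to equivalence. Extensions to other fields and to rectangular matrices are due to Meshulam \cite{Mes2}, Quinlan \cite{Quinlan} and de Seguins Pazzis \cite{dSP1,dSP2,dSP3}. For minimal bases with all row degrees equal to $d$, evaluating at $d+1$ points and applying these results gives the lower bound $(d+1)m(m+1)/2$ for the codimension. To our knowledge, nothing more was known.

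The goal of this paper is to obtain exact answers for polynomial matrices. Section \ref{sec:prelim} collects the results we use. In Section \ref{sec:pattern} we show that an affine space always contains, after an equivalence, a matrix with a staircase pattern of as many zero coefficients as the dimension of the space. In Section \ref{sec:bound} we deduce the smallest codimension of an affine space of minimal bases with given row degrees. It does not depend on the number of columns, and for equal degrees it exceeds the evaluation bound by exactly $m$. The extremal spaces are classified in Section \ref{sec:class}, for complex matrices with positive row degrees. Pencils turn out to have a second extremal space, which has no analogue in other degrees. Section \ref{sec:syl} treats full-Sylvester-rank, for which the evaluation bound can be far from the truth. There we obtain exact values for pencils and for single rows, and two-sided bounds in the remaining cases. Section \ref{sec:concl} contains the conclusions.

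\section{Preliminaries}\label{sec:prelim}

Throughout, $\FF$ is $\mathbb R$ or $\CC$, $m,n\ge1$, and $q=m+n$. We fix a list $\ud=(d_1,\dots,d_m)$ with $d_1\ge\dots\ge d_m\ge0$ and $d_1\geq 1$, and put $\delta_i=d_1+\dots+d_i$. Let $\cP_{\ud}$ be the vector space of $m\times q$ polynomial matrices over $\FF$ whose $i$th row has degree at most $d_i$. For $M\in\cP_{\ud}$, let $M(\infty)$ be the constant matrix whose $i$th row is the coefficient of $\la^{d_i}$ in the $i$th row of $M$. The coefficient of $\la^e$ in the entry $(i,j)$ is said to be in \emph{position} $(i,j,e)$.

A polynomial matrix is a \emph{minimal basis} if its rows are a polynomial basis of their rational span with the least possible sum of degrees. Its \emph{right minimal indices} are the degrees of a minimal basis of its right null space. We denote by $\cM_{\ud}\subset\cP_{\ud}$ the set of minimal bases whose row degrees are exactly $\ud$.

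\begin{theorem}[\cite{Forney}]\label{thm:forney}
A matrix $M\in\cP_{\ud}$ belongs to $\cM_{\ud}$ if and only if $M(\la_0)$ has rank $m$ for every $\la_0\in\CC\cup\{\infty\}$. In this case its right minimal indices add up to $\delta_m$.
\end{theorem}

When all the $d_i$ are equal to $d$ we write $\cP_d$ and $\cM_d$. Thus $\cM_d$ is the set of robust minimal bases of \cite[Theorem 6.3]{VD}. For $M\in\cP_d$, the \emph{Sylvester matrix} $S_k(M)$ is the matrix of the map $x\mapsto Mx$ from polynomial vectors of degree less than $k$ to those of degree less than $k+d$. The matrix $M$ has \emph{full-Sylvester-rank} if every $S_k(M)$ has full rank. We write $\Syl\subset\cP_d$ for the set of these matrices, and put
\begin{equation}\label{eq:kt}
k'=\lceil md/n\rceil,\qquad t=nk'-md .
\end{equation}

\begin{theorem}[{\cite[Sections 4 and 6]{VD}}]\label{thm:syl}
The set $\Syl$ is open and is contained in $\cM_d$. For $M\in\cP_d$ the following statements are equivalent.
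\begin{itemize}
\item[\rm(a)] $M\in\Syl$.
\item[\rm(b)] $S_{k'}(M)$ has full row rank and, if $k'>1$, $S_{k'-1}(M)$ has full column rank.
\item[\rm(c)] The right minimal indices of $M$ are $k'$, repeated $n-t$ times, and $k'-1$, repeated $t$ times.
\end{itemize}
\end{theorem}

We also need the following results on constant matrices. Two sets of constant matrices are \emph{equivalent} if one is obtained from the other by multiplying on the left and on the right by fixed nonsingular matrices.

\begin{theorem}\label{thm:const}
Let $\KK$ be an infinite field and let $\cT$ be an affine space of $h\times p$ matrices over $\KK$, all of rank $h$.
\begin{itemize}
\item[\rm(a)] {\rm\cite{dSP1}} The codimension of $\cT$ is at least $h(h+1)/2$.
\item[\rm(b)] {\rm\cite{dSP3}} If equality holds, then $\cT$ is equivalent to $\{[\,I+X\;\;Y\,]: X\in\mathcal X,\ Y\text{ arbitrary}\}$, where $\mathcal X$ is a linear space of $h\times h$ matrices of dimension $h(h-1)/2$.
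\item[\rm(c)] {\rm\cite{Ger}} If all the matrices in such a space $\mathcal X$ are nilpotent, then $\mathcal X$ is similar to the space of strictly upper triangular matrices.
\end{itemize}
\end{theorem}

The hypothesis of (c) is automatic for $\KK=\CC$, because $I+cX$ is nonsingular for all $c\in\CC$.

\section{Staircase patterns in affine spaces of polynomial matrices}\label{sec:pattern}

All our upper bounds on dimensions come from the lemma in this section. Its proof adapts the argument showing that generic initial ideals are Borel-fixed, a theorem of Galligo and of Bayer and Stillman (see \cite[Section 15.9]{Eis}). Leading positions were used for spaces of constant matrices by Meshulam \cite{Mes1}, and Borel-fixed degenerations by Draisma, Kraft and Kuttler \cite{DKK}.

Let $\mathcal B$ be the group of linear transformations of $\cP_{\ud}$ generated by the following operations, in which $c\in\FF$:
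\begin{itemize}
\item[(B1)] multiplying a row, a column, or the variable $\la$ by $c\ne0$;
\item[(B2)] adding $c\la^s$ times row $i+1$ to row $i$, where $0\le s\le d_i-d_{i+1}$;
\item[(B3)] adding $c$ times column $j$ to column $j+1$;
\item[(B4)] replacing $\la$ by $\la+c$.
\end{itemize}
By Theorems \ref{thm:forney} and \ref{thm:syl}(c), the sets $\cM_{\ud}$ and $\Syl$ are invariant under $\mathcal B$.

\begin{lemma}\label{lem:pattern}
Let $\Omega\subset\cP_{\ud}$ be invariant under $\mathcal B$, and let $\cA\subset\Omega$ be an affine space with direction space $\cU$. Then there are integers $0\le a_{i,e}\le q$, for $1\le i\le m$ and $0\le e\le d_i$, with the following properties.
\begin{itemize}
\item[\rm(a)] $\sum_{i,e}a_{i,e}=\codim\cA$.
\item[\rm(b)] $a_{i,e-1}\le a_{i,e}$, and $a_{i,e+s}\le a_{i+1,e}$ for $0\le s\le d_i-d_{i+1}$.
\item[\rm(c)] Some $M\in\Omega$ has zero coefficients in all the positions $(i,j,e)$ with $j>a_{i,e}$.
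\item[\rm(d)] The $\FF(\la)$-span of $\cU$ has codimension at most $\sum_i a_{i,0}$ in $\FF(\la)^{m\times q}$.
\end{itemize}
\end{lemma}

\begin{proof}
Give the position $(i,j,e)$ the weight $-iL^2+jL-e$, where $L=q+d_1$. These weights are distinct, and they order the positions lexicographically by $(-i,j,-e)$. The \emph{leading position} of a nonzero matrix is the position of largest weight that holds a nonzero coefficient. Let $Z$ be the set of leading positions of the elements of $\cU$. By Gaussian elimination, $Z$ has $r=\dim\cU$ elements, and the projection of $\cU$ onto the coordinates in $Z$ is bijective.

Replacing $\cA$ by $g\cA$, with $g\in\mathcal B$, changes neither of the codimensions in (a) and (d). We may therefore assume that the total weight $w$ of $Z$ is maximal among all the spaces $g\cA$.

The weights of the positions induce weights in the exterior power $\bigwedge^r\cP_{\ud}$. Let $\xi$ be the exterior product of an echelon basis of $\cU$, and let $\xi_Z$ be that of the unit vectors of the positions in $Z$. The component of $\xi$ of largest weight is a nonzero multiple of $\xi_Z$, and has weight $w$. Let $\mathcal L$ be the linear span of the orbit $\mathcal B\xi$. By the maximality of $w$, no element of $\mathcal L$ has a nonzero component of weight greater than $w$.

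For $\tau\neq0$, the map that multiplies each coefficient by $\tau$ raised to its weight is a product of operations (B1). Hence $\mathcal L$ contains the weight components of its elements, and so $\xi_Z\in\mathcal L$. An operation $g$ of type (B2), (B3) or (B4) is the identity plus a map that strictly increases weights. So $g\xi_Z-\xi_Z\in\mathcal L$ involves only weights greater than $w$, and it must vanish. This means that the coordinate subspace defined by $Z$ is invariant under $g$. Consequently $Z$ is closed under the moves
\[
(i+1,j,e)\to(i,j,e+s),\qquad (i,j,e)\to(i,j+1,e),\qquad (i,j,e)\to(i,j,e-1),
\]
whenever they lead to a position and $0\le s\le d_i-d_{i+1}$.

The second move shows that $Z=\{(i,j,e): j>a_{i,e}\}$ for suitable integers $a_{i,e}$, which satisfy (a). The other two moves give (b). Since $\cU$ projects onto the coordinates in $Z$, some element of $\cA$ vanishes on $Z$, which is (c). Finally, $\sum_i(q-a_{i,0})$ different entries $(i,j)$ occur in $Z$. Matrices whose leading positions lie in different entries are in echelon form with respect to the entries, so they are linearly independent over $\FF(\la)$. This proves (d).
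\end{proof}

\section{The largest dimension of an affine space of minimal bases}\label{sec:bound}

We begin with the space that will turn out to be extremal. For $d_m\ge1$, let $\cS_{\ud}\subset\cP_{\ud}$ be the affine space of all matrices of the form
\begin{equation}\label{eq:S}
\begin{bmatrix}
\la^{d_1}&1+\la\,*&*&\cdots&*&*&\cdots&*\\
&\la^{d_2}&1+\la\,*&\ddots&\vdots&\vdots&&\vdots\\
&&\ddots&\ddots&*&*&\cdots&*\\
&&&\la^{d_m}&1+\la\,*&*&\cdots&*
\end{bmatrix},
\end{equation}
where the stars are arbitrary polynomials compatible with the degree bounds. If some degrees vanish, we modify the definition as follows: a row $i$ with $d_i=0$ has $i$ zeros, then a one, and then arbitrary constants.

\begin{theorem}\label{thm:bound}
Every affine space $\cA\subset\cM_{\ud}$ satisfies
\begin{equation}\label{eq:bound}
\codim\cA\ \ge\ \sum_{i=1}^m\bigl(i(d_i+1)+1\bigr),
\end{equation}
where the codimension is taken in $\cP_{\ud}$. The space $\cS_{\ud}$ is contained in $\cM_{\ud}$ and attains this bound. In particular, the smallest codimension of an affine space of robust minimal bases of degree $d$ is $(d+1)m(m+1)/2+m$.
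\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:pattern} with $\Omega=\cM_{\ud}$, and let $M$ be the matrix in part (c). The first $i$ rows of $M(0)$ are linearly independent, and by (b) they vanish outside the first $a_{i,0}$ columns. Thus $a_{i,e}\ge a_{i,0}\ge i$ for all $e$.

By (b) again, $a_{l,e}\le a_{l,d_l}\le a_{i,d_i}$ for $l\le i$. So the first $i$ rows of $M(\la)$ vanish outside the first $a_{i,d_i}$ columns. Suppose that $a_{i,d_i}=i$. Then these rows reduce to a square matrix that is nonsingular at $\infty$. Its determinant has degree $\delta_i\ge1$ and hence has a complex root, which contradicts Theorem \ref{thm:forney}. Therefore $a_{i,d_i}\ge i+1$, and \eqref{eq:bound} follows from (a).

Row $i$ of $\cS_{\ud}$ has exactly $i(d_i+1)+1$ prescribed coefficients. The first $m$ columns of \eqref{eq:S} are nonsingular at every $\la_0\ne0$, including $\infty$, and columns $2,\dots,m+1$ are nonsingular at $\la_0=0$. Hence $\cS_{\ud}\subset\cM_{\ud}$ when $d_m\geq 1$. Rows of degree zero, if present, only append a unit triangular diagonal block to a matrix of this form, so the conclusion is the same.
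\end{proof}

\begin{remark}\label{rem:equality}
If equality holds in \eqref{eq:bound} and $d_m\ge1$, the proof shows that $a_{i,0}=i$ for all $i$. By Lemma \ref{lem:pattern}(d), the $\FF(\la)$-span of the direction space of $\cA$ then has codimension at most $m(m+1)/2$.
\end{remark}

\section{Classification of the extremal spaces}\label{sec:class}

In this section $\FF=\CC$ and $d_m\ge1$. Three kinds of transformations preserve $\cM_{\ud}$:
\begin{itemize}
\item right multiplication by a nonsingular constant matrix;
\item left multiplication by a unimodular matrix whose entry $(i,l)$ has degree at most $d_i-d_l$;
\item M\"obius changes of variable, acting on row $i$ as on binary forms of degree $d_i$.
\end{itemize}
Two affine spaces are \emph{equivalent} if they are related by a composition of such transformations.

For pencils with $m\ge2$, we define a second affine space $\cS'$ by replacing the leading $2\times2$ block of \eqref{eq:S} as follows, with $x$ a free scalar:
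\begin{equation}\label{eq:Sprime}
\begin{bmatrix}\la&1+x\la\\0&\la\end{bmatrix}
\quad\longrightarrow\quad
\begin{bmatrix}1&x-\la\\ \la&x\la\end{bmatrix}.
\end{equation}
The first $m$ columns of a matrix in $\cS'$ have determinant $\la^m$, and columns $1,3,\dots,m+1$ are unit upper triangular at $\la=0$. So $\cS'\subset\cM_1$, and $\cS'$ has the same dimension as \eqref{eq:S}.

\begin{theorem}\label{thm:class}
Let $\FF=\CC$ and $d_m\ge1$, and let $\cA\subset\cM_{\ud}$ be an affine space for which equality holds in \eqref{eq:bound}. Then exactly one of the following statements holds.
\begin{itemize}
\item[\rm(a)] $\cA$ is equivalent to $\cS_{\ud}$.
\item[\rm(b)] $m\ge2$, $d_1=\dots=d_m=1$, and $\cA$ is equivalent to $\cS'$.
\end{itemize}
\end{theorem}

The proof uses vector bundles on the Riemann sphere, a language brought to systems theory in \cite{MH}. We need only the following standard facts. Every such bundle is a direct sum of line bundles $\cO(a)$, and the space of sections $H^0(\cO(a))$ has dimension $\max\{a+1,0\}$. Subbundles correspond bijectively to $\CC(\la)$-subspaces of the space of rational sections. A subbundle of a trivial bundle has degree at most zero, with equality only if it is constant. An extension with subbundle $\cO(a)$ and quotient $\cO(b)$ splits if $a\ge b$. Note that $\cP_{\ud}$ is the space of bundle maps from $\cO^q$ to $\cE=\bigoplus_i\cO(d_i)$.

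\begin{proof}
Write $\cA=M+\cU$ and $\KK=\CC(\la)$. We proceed in four steps.

\emph{Step 1: triangular form over $\KK$.} At all but finitely many points $\la_0$, an element of $M+\KK\cU$ takes the same value as some element of $\cA$. So all the elements of $M+\KK\cU$ have rank $m$. By Remark \ref{rem:equality}, Theorem \ref{thm:const}(b) applies to this space and yields a space $\mathcal X$ over $\KK$.

Let $X\in\mathcal X$. The same specialization argument shows that, for $\la_0$ outside a finite set, $I+cX(\la_0)$ is nonsingular for all $c\in\CC$. Hence $X$ is nilpotent, and Theorem \ref{thm:const}(c) applies. In terms of subbundles, we have obtained flags
\[
0=\cC_0\subset\cC_1\subset\dots\subset\cC_m\subset\cO^q,\qquad 0=\cR_0\subset\cR_1\subset\dots\subset\cR_m=\cE,
\]
whose $i$th members have rank $i$, with two properties. First, $\cU$ consists of sections of the bundle
\[
\cN=\{\Delta\in\Hom(\cO^q,\cE):\ \Delta\,\cC_i\subset\cR_{i-1}\text{ for }i=1,\dots,m\},
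\]
and spans its generic fiber. Second, $M$ maps $\cC_i$ into $\cR_i$ and induces nonzero maps of line bundles $p_i:\cC_i/\cC_{i-1}\to\cR_i/\cR_{i-1}$. These maps are the same for all the elements of $\cA$.

\emph{Step 2: a count of degrees.} Put $c_i=\deg\cC_i$ and $r_i=\deg\cR_i$. Then $c_i\le0$, and $r_i\le\delta_i$ because $\bigwedge^i\cR_i\subset\bigwedge^i\cE$. The bundle $\cN$ has a filtration with quotients $\Hom(\cC_i/\cC_{i-1},\cR_{i-1})$, for $i=1,\dots,m$, and $\Hom(\cO^q/\cC_m,\cE)$. Therefore
\[
\deg\cN=\sum_{i=1}^m\bigl(r_{i-1}-(i-1)(c_i-c_{i-1})\bigr)+n\delta_m+mc_m
=n\delta_m+\sum_{i=1}^{m-1}r_i+\sum_{i=1}^mc_i .
\]
Since the sections of $\cN$ span its generic fiber, $\cN$ has no summand of negative degree. So $\dim H^0(\cN)=\operatorname{rank}\cN+\deg\cN$.

For the coordinate flags we would have $c_i=0$ and $r_i=\delta_i$, and $H^0(\cN)$ would be the space of strictly upper triangular matrices in $\cP_{\ud}$. That space has dimension $\dim\cS_{\ud}+m=\dim\cU+m$. Comparing the two cases, we get
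\begin{equation}\label{eq:gamma}
\dim H^0(\cN)-\dim\cU=m-\gamma,\qquad \gamma=\sum_{i=1}^{m-1}(\delta_i-r_i)+\sum_{i=1}^m(-c_i),
\end{equation}
where every term of $\gamma$ is nonnegative.

\emph{Step 3: the conditions imposed by a zero.} The maps $p_i$ have $\delta_m-c_m>0$ zeros in total. Let $j$ be the first index for which $p_j$ has a zero, let $\la_0$ be such a zero, and put $h=m-j+1$. Write the values at $\la_0$ in bases adapted to the two flags. For every element of $M+H^0(\cN)$, the last $h$ rows then vanish in the first $j$ columns. Call the submatrix in rows $j,\dots,m$ and columns $j+1,\dots,q$ the \emph{trailing block}.

Evaluation at $\la_0$ maps $H^0(\cN)$ onto the fiber of $\cN$. So the trailing blocks of $M+H^0(\cN)$ fill an affine space of codimension $h(h-1)/2$. The trailing blocks of $\cA$ have rank $h$, and by Theorem \ref{thm:const}(a) they form an affine space $\cT$ of codimension at least $h(h+1)/2$. Hence $m-\gamma\ge h$ in \eqref{eq:gamma}, that is, $\gamma\le j-1$.

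On the other hand, $p_1,\dots,p_{j-1}$ are isomorphisms, so $r_i=c_i\le0$ for $i<j$. Thus
\[
j-1\ \ge\ \gamma\ \ge\ \delta_1+\dots+\delta_{j-1}\ \ge\ j(j-1)/2 .
\]
This leaves two cases:
\begin{itemize}
\item[(I)] $j=1$ and $\gamma=0$;
\item[(II)] $j=2$, all the $d_i$ equal $1$, $r_1=0$, and $\gamma=\delta_1-r_1=1$.
\end{itemize}
In both cases $c_i=0$ for all $i$, $r_i=\delta_i$ for $i\ge j$, and $m-\gamma=h$. The last equality shows that $\cT$ has codimension exactly $h(h+1)/2$, and that
\begin{equation}\label{eq:A}
\cA=\{M'\in M+H^0(\cN):\ \text{the trailing block of $M'$ lies in }\cT\}.
\end{equation}

\emph{Step 4: normalization.} After a M\"obius transformation, $\la_0=0$. The $\cC_i$ are constant, so we may assume that they are the coordinate subspaces. We may also assume that $\cR_i=\cO(d_1)\oplus\dots\oplus\cO(d_i)$ for $i\ge j$. In case (I) this is because the quotients $\cR_i/\cR_{i-1}\cong\cO(d_i)$ have nonincreasing degrees, so that the flag splits. In case (II) it is because $\cR_i\otimes\cO(-1)$ is a constant subbundle of $\cO^m$ for $i\geq2$. In case (II), moreover, the first column of $M$ is a section of $\cO(1)^2$ without zeros, and we may take it to be $(1,\la,0,\dots,0)^T$. In both cases the standard bases are now adapted to the flags at $\la=0$.

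By \eqref{eq:A}, $\cU$ contains every matrix of $\cP_{\ud}$ that vanishes at $\la=0$ and has its first $m$ columns equal to zero. Since $d_m\ge1$, for each $\la_1\ne0$, including $\infty$, some element of $\cA$ has its last $n$ columns vanishing at $\la_1$. That element has rank $m$ at $\la_1$, so no $p_i$ vanishes there. Thus all the zeros of the $p_i$ are at $0$.

In case (I) it follows that the diagonal entries are fixed nonzero multiples of $\la^{d_i}$. In case (II) the same holds for $i\ge3$. In that case the leading $2\times2$ block has as determinant a fixed nonzero multiple of $\la^2$, and its second column varies by constant multiples of the first. After scaling the second column, this block is the one on the right in \eqref{eq:Sprime}.

It remains to identify $\cT$. By Theorem \ref{thm:const}, there are flags $X_1\subset\dots\subset X_h\subset\CC^{q-j}$ and $Y_1\subset\dots\subset Y_h=\CC^h$ with respect to which $\cT$ consists of all the matrices $[\,U\;\;Y\,]$ with $U$ unit upper triangular. The vectors $Ty$, for $T\in\cT$, span $Y_l$ if $y\in X_l\setminus X_{l-1}$, and they span $\CC^h$ if $y\notin X_h$.

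Since $p_i(0)=0$ for all $i\geq j$, the $l$th column of every $T\in\cT$ vanishes below its first $l$ rows when $l<h$. So the $l$th unit vector lies in $X_l$. It follows that $X_l$ and $Y_l$ are the coordinate subspaces for $l<h$. A constant transformation of the last $n$ columns makes $X_h$ a coordinate subspace too. Now the condition in \eqref{eq:A} says exactly that the entries $(i,i+1)$, for $i\ge j$, have fixed nonzero constant terms. Scaling rows and columns successively, we obtain $\cS_{\ud}$ in case (I) and $\cS'$ in case (II).

Finally, we check that the two spaces of pencils are inequivalent. In each of them, the only constant combination of the columns that is the same for all elements is the first column, up to a scalar. This column has a zero in $\cS_{\ud}$ and has none in $\cS'$.
\end{proof}

The classification also shows that pencils and matrices of higher degree differ in which minimal bases attain the maximal number of directions.

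\begin{corollary}\label{cor:which}
Let $\FF=\CC$.
\begin{itemize}
\item[\rm(a)] Every pencil in $\cM_1$ lies in an affine space contained in $\cM_1$ that attains \eqref{eq:bound}.
\item[\rm(b)] If $n<(d-1)m$, then the matrices that lie in an affine space contained in $\cM_d$ and attaining \eqref{eq:bound} belong to a proper algebraic subset of $\cP_d$.
\end{itemize}
\end{corollary}

\begin{proof}
Proof of (a). Let $M\in\cM_1$. The pairs formed by a point $\la_0$ and a row vector $y\neq0$, taken up to scaling, form a variety of dimension $m$. For each pair, the equation $yM(\la_0)C=0$ imposes $m+1$ independent conditions on $C\in\CC^{q\times(m+1)}$. So for generic $C$ the pencil $MC$ has rank $m$ at every point, including $\infty$. By Kronecker's theorem \cite{Gant}, $MC$ is strictly equivalent to the bidiagonal pencil with $\la$ on the diagonal and $1$ above it. Completing $C$ to a nonsingular matrix, we see that $M$ is strictly equivalent to a matrix of the form \eqref{eq:S}.

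Proof of (b). Here $d\ge2$. By Theorem \ref{thm:class}, such a matrix satisfies $Mx=(\alpha\la+\beta)^du$ for some scalars $\alpha,\beta$ and constant vectors $x\ne0$ and $u$. The line through $x$ depends on $q-1$ parameters, and the right-hand side on $m+1$. For fixed values of these, the equation imposes $(d+1)m$ independent conditions on $M$. So these matrices form a set of codimension at least $(d+1)m-(q-1)-(m+1)=(d-1)m-n>0$.
\end{proof}

\section{Affine spaces of full-Sylvester-rank matrices}\label{sec:syl}

We return to $\FF=\mathbb R$ or $\CC$, with all row degrees equal to $d\geq1$. The right minimal indices need not be constant on the space \eqref{eq:S}, whereas the perturbation theory of dual minimal bases in \cite{VD} requires them to keep their generic values. We therefore let $\sigma(m,n,d)$ be the largest dimension of an affine space contained in $\Syl$.

Two cases are already settled. If $n=1$, then $\Syl=\cM_d$ and Theorem \ref{thm:bound} applies. If $k'=1$, that is, $n\ge md$, then $\Syl$ is defined by the full row rank of the unstructured matrix $S_1(M)$, and the smallest codimension is the one in Theorem \ref{thm:const}(a) with $h=(d+1)m$. The main result of this section is the following.

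\begin{theorem}\label{thm:sylmain}
Let $k'$ and $t$ be as in \eqref{eq:kt}.
\begin{itemize}
\item[\rm(a)] For pencils of any size, $\sigma(m,n,1)=m(m+n-1)+t(n-t)$.
\item[\rm(b)] If $m=1$ and $k'\ge2$, then $\sigma(1,n,d)=\tfrac12k'n(n+1)-\tfrac12t(t+1)$.
\item[\rm(c)] If $n\le md$, then $\tfrac12\,d\,m(m+n)\le\sigma(m,n,d)\le\tfrac9{10}(d+1)\,m(m+n)$.
\end{itemize}
\end{theorem}

The spaces needed in (b) and (c) are provided by the next lemma. The matrix $M^\circ$ in its proof is a variant of the Frobenius-like $\ell$-ifications of \cite{DDM} and the zigzag matrices of \cite{zigzag}. Let $\varepsilon_1\ge\dots\ge\varepsilon_n$ be the indices in Theorem \ref{thm:syl}(c). Put $v_l=\varepsilon_1+\dots+\varepsilon_l$ for $0\le l\le n$, so that $v_0=0$ and $v_n=md$.

\begin{lemma}\label{lem:cell}
For all $m,n,d$ we have $\sigma(m,n,d)\ge dmq/2$. Moreover, $\sigma(1,n,d)\ge v_0+\dots+v_n$.
\end{lemma}

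\begin{proof}
Let $f=[\la^{v_0}\ \cdots\ \la^{v_n}]$, and denote unit vectors by $\mathbf e_l$. The vectors $\la^{\varepsilon_l}\mathbf e_{l-1}-\mathbf e_l$ form a minimal basis of the null space of $f$, so its right minimal indices are the $\varepsilon_l$.

Define $M^\circ=[\,B\;\;W\,]\in\cP_d$ as follows. The columns of $B$ are $\la^d\mathbf e_i-\mathbf e_{i+1}$, for $1\le i<m$. For $0\le l\le n$, column $l$ of $W$ is $\la^{v_l-(i-1)d}\mathbf e_i$, where $i\in\{1,\dots,m\}$ is chosen so that $(i-1)d\le v_l\le id$. Then
\[
[\,1\ \ \la^d\ \cdots\ \la^{(m-1)d}\,]\,M^\circ=[\,0\;\;f\,].
\]
Hence $By+Wx=0$ implies $fx=0$. Conversely, let $x$ be a polynomial vector with $fx=0$. The last $m-1$ rows of $By+Wx=0$ determine a polynomial vector $y$, and the first row then holds by the displayed identity. The first $m-1$ rows give $\deg y_i\le\deg x$, by induction on $i$. So $M^\circ$ and $f$ have the same right minimal indices, and $M^\circ\in\Syl$.

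Put $\rho_i=(i-1)d$. Put $\kappa_j=id$ if column $j$ of $M^\circ$ is column $i$ of $B$, and $\kappa_j=v_l$ if it is column $l$ of $W$. For $\tau\ne0$, the map
\[
M(\la)\mapsto\diag(\tau^{\rho_i})\,M(\tau\la)\,\diag(\tau^{-\kappa_j})
\]
preserves $\Syl$, fixes $M^\circ$, and multiplies the coefficient in position $(i,j,e)$ by $\tau^{e+\rho_i-\kappa_j}$. Let $\cU^+$ and $\cU^-$ be the coordinate subspaces on which this exponent is positive and negative, respectively. The image of an element of $M^\circ+\cU^+$ tends to $M^\circ$ as $\tau\to0$, and that of an element of $M^\circ+\cU^-$ does so as $\tau\to\infty$. Since $\Syl$ is open, it contains both affine spaces.

Each entry has at most one position with exponent zero, so $\dim\cU^++\dim\cU^-\ge dmq$. For $m=1$, we have $\dim\cU^-=v_0+\dots+v_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sylmain}]
Let $\cA\subset\Syl$ be an affine space. Let the numbers $a_{i,e}$ and the matrix $M\in\Syl$ be given by Lemma \ref{lem:pattern}. The $a_{i,e}$ are nondecreasing in both indices.

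Proof of (a). Put $s=n-t$. Let $\mathcal Y$ be the space of pencils that vanish in all the positions with $j>a_{i,e}$. It contains $M$, has dimension $\codim\cA$, and is invariant under left and right multiplication by lower triangular matrices. So $(X,Y)\mapsto XM-MY$ maps the pairs of lower triangular matrices into $\mathcal Y$. If $\mathfrak h$ is the kernel of this map, then
\begin{equation}\label{eq:orbit}
\codim\cA\ \ge\ \tfrac12m(m+1)+\tfrac12q(q+1)-\dim\mathfrak h .
\end{equation}
The space $\mathfrak h$ is a solvable Lie subalgebra of the algebra $\mathfrak e$ of all constant pairs $(X,Y)$ with $XM=MY$.

By Kronecker's theorem, the open set $\Syl$ is the strict equivalence orbit of $(I_t\otimes L_{k'-1})\oplus(I_s\otimes L_{k'})$, where $L_\varepsilon$ is the Kronecker block of size $\varepsilon\times(\varepsilon+1)$. Hence $\dim\mathfrak e=m^2+q^2-2mq=n^2$.

Let $K_l$ be the space of polynomial null vectors of $M$ of degree at most $l$. If $(X,Y)\in\mathfrak e$, then $Y$ acts on $K_{k'-1}$ and on $K_{k'}/(K_{k'-1}+\la K_{k'-1})$, which have dimensions $t$ and $s$. This defines a homomorphism $\mathfrak e\to\FF^{t\times t}\times\FF^{s\times s}$. It is onto, because the factors $I_t$ and $I_s$ in the Kronecker form commute with arbitrary matrices. Its kernel therefore has dimension $2ts$. By Lie's theorem, a solvable Lie algebra of $p\times p$ matrices has dimension at most $p(p+1)/2$. Thus
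\[
\dim\mathfrak h\le2ts+\tfrac12t(t+1)+\tfrac12s(s+1)=\tfrac12n(n+1)+ts .
\]
Now \eqref{eq:orbit} gives $\codim\cA\ge m(m+n+1)-ts$, that is, $\dim\cA\le m(m+n-1)+ts$.

To attain this value, consider block upper triangular pencils with $n$ diagonal blocks, of sizes $\varepsilon_l\times(\varepsilon_l+1)$. Let the blocks above the diagonal be arbitrary. Let the $l$th diagonal block range over the space \eqref{eq:S} of its size, which has dimension $\varepsilon_l^2$; a block with $\varepsilon_l=0$ has no rows. Each diagonal block is a minimal basis with the single index $\varepsilon_l\in\{k'-1,k'\}$. So its $S_{k'}$ has full row rank and, if $k'>1$, its $S_{k'-1}$ has full column rank. Both properties pass to block triangular matrices, and hence all these pencils lie in $\Syl$. They form an affine space of dimension
\[
\sum_l\varepsilon_l^2+2\sum_{l<l'}\varepsilon_l(\varepsilon_{l'}+1)
=m^2+\sum_{l<l'}(\varepsilon_l+\varepsilon_{l'})+\sum_{l<l'}(\varepsilon_l-\varepsilon_{l'})
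=m^2+(n-1)m+ts .
\]

Proof of (b). Write $M=[f_0\ \cdots\ f_n]$, and let $u_l$ be the number of exponents $e$ with $a_{1,e}\le l$. Then $u_0\le\dots\le u_n$, the polynomial $f_l$ is divisible by $\la^{u_l}$, and $\dim\cA=\sum_lu_l$. We claim that $u_l\le v_l$ for all $l$.

If $l\le n-t$, then $v_l=lk'$. Suppose that $u_l>lk'$. Then only $f_0,\dots,f_{l-1}$ can be nonzero modulo $\la^{lk'+1}$. The range of $S_{k'}(M)$ would have dimension at most $lk'$ modulo $\la^{lk'+1}$, which is impossible because $S_{k'}(M)$ is onto.

If $l>n-t$, then $v_l=d-(n-l)(k'-1)$. The $(n-l+1)(k'-1)$ columns of $S_{k'-1}(M)$ that come from $f_l,\dots,f_n$ are linearly independent. They represent multiples of $\la^{u_l}$ of degree at most $d+k'-2$. So $(n-l+1)(k'-1)\le d+k'-1-u_l$, which is the claim.

Together with Lemma \ref{lem:cell}, the claim gives $\sigma(1,n,d)=\sum_lv_l=\frac12k'n(n+1)-\frac12t(t+1)$.

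Proof of (c). The lower bound is in Lemma \ref{lem:cell}. For the upper bound, consider the $i(e+1)$ rows of $S_{k'}(M)$ that give the coefficients of $1,\la,\dots,\la^e$ in the first $i$ entries of $Mx$. They are linearly independent and have at most $k'a_{i,e}$ nonzero columns. Hence $a_{i,e}\ge i(e+1)/k'$. Since $n\le md$ implies $k'\le2md/n$, we get
\[
\codim\cA\ \ge\ \frac{m(m+1)(d+1)(d+2)}{4k'}\ \ge\ \frac{(d+1)mn}{8}.
\]
Also $\codim\cA\ge(d+1)m^2/2$ by Theorem \ref{thm:bound}. Averaging these two bounds with weights $4/5$ and $1/5$ yields $\codim\cA\ge(d+1)m(m+n)/10$.
\end{proof}

\begin{example}
The complex $6\times8$ pencil $L_3\otimes I_2$ is used in \cite{VD} to illustrate robustness neighborhoods. It has $96$ coefficients, with $k'=3$ and $t=0$. By Theorem \ref{thm:bound} and Corollary \ref{cor:which}(a), it remains a robust minimal basis under all the perturbations in a suitable subspace of dimension $48$, and in no larger subspace. If its minimal indices $3,3$ must be preserved too, Theorem \ref{thm:sylmain}(a) shows that the largest dimension is $42$. That dimension is attained at this pencil because $\Syl$ is a single orbit.
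\end{example}

\section{Conclusions}\label{sec:concl}

We have found the largest number of independent directions in which a real or complex minimal basis with given row degrees can be perturbed without any limit on the size. For complex matrices with positive row degrees, the extremal spaces are the staircase space \eqref{eq:S} and, for pencils with at least two rows, one further space. The number of constraints needed to remain a minimal basis does not depend on the number of columns. In contrast, keeping full-Sylvester-rank requires constraining at least a fixed proportion of all the coefficients whenever $n\le md$.

The exact value of $\sigma(m,n,d)$ is now known whenever one of $m$, $n$, $d$, $k'$ equals one. When all four are at least two, we have proved only the bounds in Theorem \ref{thm:sylmain}(c). For $t=0$, all the known values agree with the expression
\[
\tfrac12\bigl((d+1)m(m+n)-2m-n+\gcd(m,n)\bigr),
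\]
and we do not know whether it is correct in general. The classification of the extremal spaces over the real numbers also remains open.

\end{document}
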